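# Boolean Edwards–Anderson model: no zero-field phase transition in any dimension for broad couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mean field, replacing Ising spins by Boolean ones smooths the onset of the spin glass phase. We show that on a lattice the same replacement can remove the phase altogether. Take independent symmetric nearest-neighbor couplings on $\mathbb Z^d$ and a field $H\le0$, the main case being $H=0$. For every $d$, if $\log|J|$ has a density bounded by a small constant depending on $d$, then the Gibbs state is unique at every temperature. Moreover, the correlation length stays bounded as the temperature vanishes, and the ground state is unique up to isolated spins. We also prove uniqueness at all temperatures and fields for every integrable symmetric law on the honeycomb lattice, and for the Gaussian Hamiltonian with diagonal terms on every graph of degree at most four. For two-sided exponential couplings on the square lattice and $H\le0$, we prove uniqueness at zero and low temperature. Gaussian couplings without diagonal terms on the square and cubic lattices remain open.

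---

Spin glass theory began with the lattice model of Edwards and Anderson (EA) [1], but most of what is known concerns the mean-field version of Sherrington and Kirkpatrick (SK) [2]. There Parisi's solution is a theorem [3], and the glass phase survives an external field exactly up to the de Almeida–Thouless (AT) line [4]. On lattices, uniqueness of the Gibbs state is known at high temperature or in strong fields [5, 6]. Little is known at low temperature in zero field. Even in two dimensions we know of no proof that the Ising EA model has no transition, or that it has a single pair of ground states; see [7] for the half-plane.

Boolean spins, with values $0$ and $1$, are the variables of lattice gases, Boltzmann machines and quadratic binary optimization. Their mean-field theory has been studied in [8–11]. Albanese and Alessandrelli [11] observed that the zero-field Boolean SK model shows no first- or second-order transition on cooling, and traced this to the absence of spin-flip symmetry. They nevertheless found an AT instability, so a glass phase persists in mean field. It is natural to ask whether it persists in finite dimension. We prove that for several classes of couplings it does not, and one such class exists in every dimension.

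We first define the model and a mixing property that excludes phase transitions. We then establish this property for broad couplings on $\mathbb Z^d$, for lattices of low connectivity, and for exponential couplings on $\mathbb Z^2$ at low temperature. Complete proofs are in the Supplementary Material.

Let $G$ be a simple graph with degrees at most $\Delta$. For a finite set of sites $A$ write $s_A=\prod_{i\in A}s_i$. A bond $b=\{i,j\}$ is *occupied* if $s_b=1$. In a finite volume $\Lambda$, with the outside spins fixed to a configuration $\tau$, the Hamiltonian is

$$\mathcal H_\Lambda^\tau(s)=-\sum_{b\cap\Lambda\ne\emptyset}J_bs_b-H\sum_{i\in\Lambda}s_i,\qquad s_i\in\{0,1\}.\tag{1}$$

The $J_b$ are always independent copies of a symmetric random variable $J$. We write $\langle\cdot\rangle^\tau_\Lambda$ for the Gibbs average at inverse temperature $\beta=1/T$, and $\mathbb E$ for the average over the couplings.

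In Ising variables, (1) at $H=0$ is an EA model with couplings $J_b/4$ and fields $\frac14\sum_{b\ni i}J_b$. Such a field never exceeds the total strength of the adjacent couplings, so the strong-field theorems do not apply.

Let $A^n$ be the set of sites within distance $n$ of $A$, and put

$$\delta_n(A)=\max_{\tau,\tau'}\big|\langle s_A\rangle^\tau_{A^n}-\langle s_A\rangle^{\tau'}_{A^n}\big|.$$

We call the model *mixing* if there are $C,c>0$ such that

$$\mathbb E\,\delta_n(A)\le C|A|e^{-cn}\qquad\text{for all finite }A\text{ and all }n.\tag{2}$$

The maximum is inside the expectation, so boundary conditions tailored to the disorder are allowed. A *ground state* is a configuration whose energy cannot be lowered by changing finitely many spins.

**Proposition.**

*(i) If (2) holds, the infinite-volume Gibbs state is almost surely unique, and $\mathbb E|\langle s_As_B\rangle-\langle s_A\rangle\langle s_B\rangle|\le C|A|e^{-cn}$ whenever $\operatorname{dist}(A,B)>n$.*

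*(ii) Let $G$ be a periodic lattice and let $J$ have all moments. If (2) holds locally uniformly on an open interval of $\beta$, the quenched pressure $\lim|\Lambda|^{-1}\mathbb E\log Z_\Lambda$ is infinitely differentiable in $\beta$ there.*

*(iii) If $J$ has no atoms and (2) holds uniformly for large $\beta$, then almost surely all ground states have the same occupied bonds.*

For $H<0$ the occupied bonds determine the ground state of (1). For $H=0$ they determine it up to isolated occupied sites, which carry no energy.

Our main result is the following.

**Theorem 1.** *For every $d\ge1$ there are $\alpha_d,C,c>0$ with the following property. If $J\neq0$ almost surely and $\log|J|$ has a density bounded by $\alpha_d$, then the model on $\mathbb Z^d$ satisfies (2) with these constants for all $\beta>0$ and all $H\le0$.*

Examples are $J=\pm e^{W\xi}$ with $W$ large and $\xi$ either Gaussian or uniform on $[0,1]$. The couplings may therefore be bounded. For these laws the pressure has no transition of any finite order. The Ising analogue of Theorem 1 is false: in zero field, reversing the boundary spins reverses the minimizer, so no bound like (2) is uniform in $\beta$.

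The difference is visible when the couplings have very different magnitudes, as in the highly disordered Ising model of [12]. In that model the spread grows with the volume, whereas here the law is fixed. One satisfies the bonds in order of decreasing strength. An Ising bond ties two spins together, and these ties build infinite rigid trees. A positive Boolean bond fixes its two spins, while a negative one only forbids the pair $11$. Each decision therefore depends only on nearby earlier decisions.

At $H=0$ this procedure leaves some sites undecided. They form a hard-core gas, which could order on its own in high dimension. Lemma 1 below shows that they never percolate, on any graph.

On lattices of low connectivity no broadness is needed. Let $c_n$ be the largest number of $n$-step self-avoiding walks from a site, and let $\mu=\lim c_n^{1/n}$ be the connective constant.

**Theorem 2.** *In each of the following cases (2) holds for all $\beta>0$ and $H\in\mathbb R$, with $c$ independent of both.*

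*(a) $\mathbb E|J|<\infty$ and $\mu\,\mathbb P(J\ne0)<2$. Here $C$ may be taken proportional to $\beta$.*

*(b) $J$ is standard Gaussian, diagonal terms $-\sum_iJ_{ii}s_i^2$ with independent $J_{ii}\sim\mathcal N(0,\sigma^2)$ are added to (1), and $\mu\arctan(1/\sigma)<\pi$. Here $C$ is independent of $\beta$.*

Case (a) covers Gaussian and $\pm1$ couplings on the honeycomb lattice, where $\mu=\sqrt{2+\sqrt2}$ [13]. Since $\mu(\mathbb Z^3)<4.74$ [14], it also covers the diluted cubic lattice with bond density up to $0.42$, well above the percolation threshold of about $0.25$.

The Hamiltonian of [11] is a sum over all ordered pairs $(i,j)$, including $i=j$. Restricting it to pairs at distance at most one gives case (b) with $\sigma^2=1/2$. The condition then holds for $\mu\le3.28$. This includes every graph of degree at most four, such as the square lattice and the three-dimensional diamond lattice.

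The square lattice without dilution or diagonal terms lies beyond Theorem 2. A finer argument reaches it for a law with no adjustable parameter.

**Theorem 3.** *Let $G=\mathbb Z^2$, let $J$ have density $\frac12e^{-|x|}$, and let $H\le0$. There is $\beta_0=\beta_0(H)$ such that (2) holds uniformly for $\beta\ge\beta_0$. In particular, almost surely all ground states have the same occupied bonds.*

Theorems 2 and 3 use Weitz's recursion [15], averaged over the disorder as by Gamarnik, Goldberg and Weber [6]. Theorem 2(b) is close to their results, in which the contraction comes from randomness on the sites. The other cases have no such randomness. In Theorem 2(a) the contraction comes from the fact that a Boolean bond transmits a perturbation for only one sign of its coupling. In Theorem 3 we also translate the couplings, to show that a perturbed cavity field cannot concentrate near zero.

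## Discussions

The loss of spin-flip symmetry has a stronger effect on a lattice than in mean field. Under the hypotheses of Theorem 1, the high-temperature phase extends down to zero temperature, without any applied field or on-site disorder. Hence high dimension alone does not force a glass phase in the Boolean EA model.

Our results have limits. The constant $\alpha_d$ given by the proof is very small and deteriorates with $d$. Theorem 3 does not cover intermediate temperatures, and Theorems 1 and 3 do not cover $H>0$. We have not settled Gaussian couplings without diagonal terms on $\mathbb Z^2$ or $\mathbb Z^3$. Lemma 2 gives a finite-volume sufficient condition that could be tested numerically in those cases.

## Supplementary Material

### S1. Proof of the Proposition

(i) A Gibbs measure in any volume containing $A^n$ is, on $A^n$, a mixture of the measures $\langle\cdot\rangle^\tau_{A^n}$. Hence $\delta_n(A)$ decreases in $n$, and by (2) it tends to zero almost surely. The averages of the $s_A$ determine a measure, which gives uniqueness. Conditioning on the spins outside $A^n$ bounds the covariance by $\delta_n(A)$.

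(ii) For a bond $b$ put $\phi_n(\beta)=\mathbb E[J_b\langle s_b\rangle^0_{b^n}]$. On a compact interval, (2) and Cauchy–Schwarz show that $\phi_{n+1}-\phi_n$ is exponentially small in $n$. Each derivative of $\phi_n$ grows at most polynomially in $n$, because $J$ has all moments. The interpolation inequality

$$\|f^{(k)}\|_\infty\le C_k\big(\|f\|_\infty+\|f\|_\infty^{1/2}\|f^{(2k)}\|_\infty^{1/2}\big)$$

then shows that every derivative of $\phi_{n+1}-\phi_n$ is exponentially small. Thus $\mathbb E[J_b\langle s_b\rangle]$ is smooth, and the same argument applies to the site terms. By (2), along growing boxes the derivative of $|\Lambda|^{-1}\mathbb E\log Z_\Lambda$ converges locally uniformly to a finite linear combination of these functions.

(iii) Almost surely, for each finite $\Lambda$ and each $\tau$, all minimizers of $\mathcal H^\tau_\Lambda$ have the same occupied bonds. If two ground states differ on $s_b$, using them as boundary conditions gives $\delta_n(b)\to1$ as $\beta\to\infty$. By (2) and bounded convergence, this has probability at most $2Ce^{-cn}$ for every $n$. ∎

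### S2. Free sites do not percolate

Let $\Gamma$ be a finite graph with *generic* couplings, meaning that no nontrivial combination of them with coefficients in $\{-1,0,1\}$ vanishes. All maximizers of $U(s)=\sum_bJ_bs_b$ then have the same occupied bonds. Let $O(\Gamma)$ be the set of endpoints of those bonds. Its indicator is itself a maximizer.

Call a site *free* if neither it nor any neighbor belongs to $O(\Gamma)$. Every maximizer agrees with the indicator of $O(\Gamma)$ at all sites that are not free.

**Lemma 1.** *Fix generic magnitudes and give the couplings independent uniform signs. For every site $v$ and every $n\geq1$, the probability that a path of free sites joins $v$ to a site at distance at least $n$ is at most $2^{-n}$.*

*Proof.* A shortest such path has no chords. So there is a chordless path $\gamma=(v_0=v,\dots,v_n)$ of free sites.

Fix $\gamma$. List its sites and their neighbors, without repetition, as $w_0,\dots,w_m$, starting with $v_0,\dots,v_n$. Let $\Gamma_j$ be $\Gamma$ with $w_{j+1},\dots,w_m$ deleted, and set

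$$E_j=\big\{O(\Gamma_j)\cap\{w_0,\dots,w_j\}=\emptyset\big\}.$$

Then $E_m$ is the event that $\gamma$ is free. On $E_j$, some maximizer in $\Gamma_j$ leaves $w_j$ empty. Hence $\Gamma_j$ and $\Gamma_{j-1}$ have the same maximum and the same set $O$, and $E_{j-1}$ holds.

Condition on the signs in $\Gamma_{j-1}$ and suppose that $E_{j-1}$ holds. The site $w_j$ has a neighbor $v'$ on $\gamma$ that belongs to $\Gamma_{j-1}$. This neighbor is free in $\Gamma_{j-1}$, so the indicator of $O(\Gamma_{j-1})\cup\{v'\}$ is a maximizer there. Occupying $w_j$ as well changes $U$ by a nonempty sum of couplings at $w_j$. The sum is nonzero and conditionally symmetric, so it is positive with probability $1/2$. In that case the maximum increases and $E_j$ fails. Therefore $\mathbb P(E_m)\le2^{-m}$.

Let $k_i$ be the number of neighbors of $v_i$ that are neither equal nor adjacent to any of $v_0,\dots,v_{i-1}$. Then $m=\sum_{i\le n}k_i$. Since $\gamma$ is chordless, $v_{i+1}$ is one of these $k_i$ sites. Using $2^{-k}\le1/(2k)$ for integers $k\geq1$,

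$$\sum_\gamma2^{-m}\le2^{-n}\sum_\gamma\prod_{i<n}\frac1{k_i}\le2^{-n}.$$

The last sum is at most one, because its terms are the probabilities of distinct paths of a walk that chooses uniformly among its $k_i$ options. ∎

### S3. A finite-size criterion

We combine van den Berg's disagreement paths [16] with Edwards–Sokal bond variables [17].

Call a bond *satisfied* if $J_b>0$ and $s_b=1$, or if $J_b<0$ and $s_b=0$. Given the spins, open each satisfied bond independently with probability $1-e^{-\beta|J_b|}$, and close all other bonds. In the joint weight, a closed bond contributes the constant $e^{-\beta|J_b|}$. An open bond contributes $(1-e^{-\beta|J_b|})\mathbf 1\{b\text{ satisfied}\}$.

Take two independent copies with the same couplings and with boundary conditions $\tau,\tau'$. A *disagreement path* is a path whose sites have different spins in the two copies and whose bonds are each open in at least one copy.

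Write $Q_r(x)=(x+[-r,r]^d)\cap\mathbb Z^d$ and fix an integer $\ell\ge3$. Let $X(x)$ be the event that a disagreement path inside $Q_{2\ell}(x)$ joins $Q_\ell(x)$ to a site at sup-distance $2\ell$ from $x$. Let $\pi(x)$ be the maximum over $\tau,\tau'$ of the probability of $X(x)$ for two copies in the volume $Q_{3\ell}(x)$.

**Lemma 2.** *If $\mathbb E\pi(0)\le\varepsilon_d:=(4d)^{-8^d}$, then (2) holds with constants depending only on $d$ and $\ell$.*

*Proof.* Consider two copies in $A^n$. Let $D$ be the set of sites reached from $A$ by disagreement paths, including paths of length zero. On the event $D\subset A^n$, exchange between the copies the spins in $D$ and the variables of all bonds meeting $D$.

A bond leaving $D$ either ends at a site where the copies agree, or is closed in both. The exchange therefore preserves the joint weight. It also preserves $D$ and swaps the two values of $s_A$. Thus

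$$\big|\langle s_A\rangle^\tau_{A^n}-\langle s_A\rangle^{\tau'}_{A^n}\big|\le\operatorname{Prob}(D\not\subset A^n).$$

Let $m=\lfloor n/(d\ell)\rfloor-3$, which we may assume positive. A disagreement path from $a\in A$ that leaves $A^n$ also leaves $Q_{\lfloor n/d\rfloor}(a)\subset A^n$. Map each of its sites $i$ to $\ell\lfloor i/\ell\rfloor$, coordinatewise, and erase loops. Keep the first $m$ points of the resulting path in $\ell\mathbb Z^d$. For each of them, $Q_{3\ell}(x)\subset A^n$ and $X(x)$ occurs.

There are at most $(2d)^m$ such coarse paths for each $a$. Each contains at least $m/8^d$ points that are congruent modulo $8\ell$, and no bond meets two of the corresponding cubes $Q_{3\ell}(x)$. Conditioning on the spins outside these cubes bounds the joint probability of their events by $\prod\pi(x)$, for all $\tau,\tau'$. The factors are independent under $\mathbb E$. Hence

$$\mathbb E\delta_n(A)\le|A|(2d)^m\varepsilon_d^{\,m/8^d}=|A|2^{-m}.\qquad∎$$

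### S4. Proof of Theorem 1

Let $\alpha$ bound the density of $\log|J|$. Write $Q_r=Q_r(0)$ and $Q=Q_{3\ell}$. Let $M$ be the number of sites of $Q$ plus the number of bonds meeting $Q$, and fix $K\ge2M$. Put $\theta=\max(T,|H|)$. Call a bond *strong* if $|J_b|>\theta$, and *weak* otherwise.

*Separation of scales.* Consider $\theta$ together with the magnitudes of the bonds meeting $Q$. Let $\mathcal S$ be the event that any two of these numbers differ by a factor of at least $K$. Then

$$\mathbb P(\mathcal S^c)\le2M^2\alpha\log K.\tag{3}$$

From now on we work on $\mathcal S$.

Let $U^\tau$ be the sum of $J_bs_b$ over the strong bonds meeting $Q$. Each magnitude is at least twice the sum of all smaller ones. So $U^\tau$ is maximized by going through the strong bonds in order of decreasing magnitude, and satisfying each one whenever this is compatible with the earlier decisions. Let $O^\tau$ be the set of sites of $Q$ on the strong bonds that are occupied in this way.

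*Locality of the maximizers.* Consider a strong bond $b$ such that all bonds meeting it lie inside $Q$. Let $O_b$ be the set of endpoints of the stronger occupied bonds. Its indicator is the smallest configuration in $Q$ compatible with the earlier decisions. Consequently:

- if $J_b<0$, then $b$ is occupied exactly when $b\subset O_b$;
- if $J_b>0$, then $b$ is occupied exactly when no stronger unoccupied bond meeting $b$ is contained in $O_b\cup b$.

Both rules involve only stronger bonds *near* $b$, by which we mean bonds that meet $b$ or meet a bond meeting $b$. There are at most $(4d)^2$ of these. If the occupation of $b$ differs between two boundary conditions, so does that of some stronger bond near $b$.

Let $\mathcal L$ be the event that $O^\tau\cap Q_{2\ell+1}$ does not depend on $\tau$. If $\mathcal L$ fails, the occupation of some strong bond $b_0\subset Q_{2\ell+2}$ depends on $\tau$. Iterating the last observation gives bonds $b_j\subset Q_{2\ell+2+2j}$ for $j\le r:=\lfloor(\ell-1)/2\rfloor$, each near the previous one and stronger than it. The magnitudes are exchangeable, so

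$$\mathbb P(\mathcal S\setminus\mathcal L)\le M(4d)^{2r}/r!.\tag{4}$$

This count is familiar from random greedy algorithms [18].

*Free sites.* Let $\Gamma$ be the graph on $Q$ formed by the strong bonds inside $Q$. Then $O(\Gamma)=O^0$, where $0$ is the empty boundary condition. Let $\mathcal F$ be the event that no path of free sites of $\Gamma$ joins $Q_\ell$ to a site of sup-norm $2\ell$. On $\mathcal S$ the couplings are generic. Conditioning on their magnitudes, Lemma 1 gives

$$\mathbb P(\mathcal S\setminus\mathcal F)\le(2\ell+1)^d2^{-\ell}.\tag{5}$$

*Thermal fluctuations.* Assume $\mathcal S\cap\mathcal L\cap\mathcal F$. A configuration that does not maximize $U^\tau$ falls short by at least $K\theta/2$. The remaining terms of the Hamiltonian vary by at most $M\theta$. Since $\beta\theta\ge1$, such configurations have total Gibbs probability at most $2^Me^{M-K/2}$. We distinguish two cases.

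Suppose first that $\beta\theta\le\sqrt K$. Every weak bond has $\beta|J_b|\le K^{-1/2}$, so the probability that some weak bond is open in either copy is at most $2MK^{-1/2}$. If both copies are maximizers, then by $\mathcal L$ they can disagree in $Q_{2\ell}$ only at free sites of $\Gamma$. If also all weak bonds are closed, then $\mathcal F$ excludes $X(0)$.

Suppose next that $\beta\theta>\sqrt K$. Then $H=-\theta$. Among the maximizers of $U^\tau$, the indicator of $O^\tau$ has strictly fewer occupied sites than any other. The weak bonds contribute at most $M\theta/K\le\theta/2$ to any energy difference. So the other maximizers have total probability at most $2^Me^{-\sqrt K/2}$. By $\mathcal L$, the indicators of $O^\tau$ and $O^{\tau'}$ agree on $Q_{2\ell}$.

In both cases

$$\pi(0)\le2^{M+1}\big(e^{M-K/2}+e^{-\sqrt K/2}\big)+2MK^{-1/2}.\tag{6}$$

Thus $\mathbb E\pi(0)$ is at most the sum of the right sides of (3)–(6), none of which depends on $\beta$ or $H$. Since $M$ is polynomial in $\ell$, we can choose $\ell$ so that (4) and (5) are each at most $\varepsilon_d/4$. We then choose $K$ to do the same for (6), and finally $\alpha=\alpha_d$ for (3). Lemma 2 completes the proof. ∎

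### S5. Cavity fields and proof of Theorem 2

A *system* is a finite subgraph of $G$ with its couplings and with a field $a_i^\tau$ at each site. The boundary condition enters the fields through the terms $J_{ij}\tau_j$. A site $v$ has *depth at least $n$* if no field at distance less than $n$ from $v$ depends on $\tau$.

The cavity field at $v$ is

$$h_v^\tau=T\log\frac{Z^\tau(s_v=1)}{Z^\tau(s_v=0)}.$$

At $T=0$ we take the limit of this and the following formulas. Let $h_v^-$ and $h_v^+$ be the minimum and maximum over $\tau$, and put

$$\rho_v(x)=\mathbb P(h_v^-\le x<h_v^+),\qquad W_v=\int\rho_v=\mathbb E(h_v^+-h_v^-).$$

Number the neighbors of $v$ in a fixed order, and write $J_k$ for the coupling to neighbor $k$. The $k$-th *reduced system* is obtained by deleting $v$ and adding $J_l$ to the field of neighbor $l$ for every $l<k$. Let $g_k^\tau$ be the cavity field of $k$ in that system, with associated quantities $g_k^\pm,\rho_k,W_k$. Switching on the couplings of $v$ one at a time gives the telescoping identity

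$$h_v^\tau=a_v^\tau+\sum_ku(J_k,g_k^\tau),\qquad u(J,g)=T\log\frac{1+e^{\beta(g+J)}}{1+e^{\beta g}}.\tag{7}$$

At $T=0$ one has $u(J,g)=(g+J)_+-g_+$. Since $u(J,g)$ lies between $0$ and $J$, we always have $W_v\le\Delta\,\mathbb E|J|$.

The function $u(J,\cdot)$ is monotone. If $L$ is a standard logistic variable, then $|\partial_gu(J,g)|$ is the probability that $g+TL$ and $g+TL+J$ have opposite signs. By the symmetry of $J$, for almost every $g$,

$$\mathbb E|\partial_gu(J,g)|=\kappa_T(g):=\mathbb P(J>|g+TL|).$$

Suppose that $v$ has depth at least $n\ge1$. Then $k$ has depth at least $n-1$ in the $k$-th reduced system, and $g_k^\pm$ are independent of $J_k$. Hence (7) gives

$$W_v\le\sum_k\mathbb E\int_{g_k^-}^{g_k^+}|\partial_gu(J_k,g)|\,dg=\sum_k\int\kappa_T\,\rho_k.\tag{8}$$

In case (a), $\kappa_T\le\lambda:=\frac12\mathbb P(J\ne0)$.

In case (b), $g_k^\tau-J_{kk}$ does not depend on $J_{kk}$. For every $y$,

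$$\mathbb E\kappa_T(y+J_{kk})\le\mathbb P(J>|J_{kk}|)=\pi^{-1}\arctan(1/\sigma)=:\lambda,$$

because among intervals of a given length the centered one has the largest Gaussian measure.

In both cases $W_v\le\lambda\sum_kW_k$ and $\lambda\mu<1$. Each step deletes the current site, so the iteration runs over self-avoiding walks. It yields

$$W_v\le\Delta\,\mathbb E|J|\,c_n\lambda^n.$$

Finally, for $A=\{v_1,\dots,v_m\}$, write $\langle s_A\rangle^\tau_{A^n}$ as the product over $j$ of the conditional probabilities that $s_{v_j}=1$ given $s_{v_1}=\dots=s_{v_{j-1}}=1$. Each factor equals $(1+e^{-\beta h^\tau})^{-1}$ for a site of depth at least $n$ in some system. Its expected oscillation over $\tau$ is at most $\beta W/4$. In case (b), averaging over the diagonal term gives the bound $W/(\sigma\sqrt{2\pi})$ instead. Summing over $j$ proves (2). ∎

### S6. Proof of Theorem 3

We work first at $T=0$, where $\kappa_0(x)=\kappa(x):=\frac12e^{-|x|}$. Define

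$$\lambda_0=\tfrac12e^{-1/2}<0.3033,\qquad\chi(x)=(\kappa(x)-\lambda_0)_+,$$

$$\lambda_1=\int_0^\infty e^{-x}\kappa(x)\chi(x)\,dx=\frac1{12}-\frac{e^{-1/2}}8+\frac{e^{-3/2}}{24}<0.0169.$$

Call a system *admissible* if, apart from boundary terms, each field is a nonpositive variable plus a possibly empty sum of copies of $J$. All these variables must be independent of one another and of the couplings of the system, including the boundary couplings. The original model is admissible because $H\le0$. Reduced systems of admissible systems are admissible.

We also use the reduced systems obtained after replacing each $J_k$ at $v$ by $\min(J_k,0)$. These are admissible as well. We mark quantities computed after this replacement with a check.

**Lemma 3.** *If $v$ has depth at least one in an admissible system, then*

$$\int\kappa\rho_v\le\lambda_0W_v+\sum_k\int_0^\infty\kappa\chi\check\rho_k,\qquad\int_0^\infty\kappa\chi\rho_v\le\lambda_1W_v,\qquad\rho_v(0)\le W_v.$$

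*Proof.* We construct a decomposition $\rho_v=p+q$ into nonnegative functions such that $e^xp(x)$ is nondecreasing, $q$ vanishes on $[0,\infty)$, and

$$\int\chi q\le\sum_k\int_0^\infty\kappa\chi\check\rho_k.\tag{9}$$

Suppose first that $a_v$ contains a copy of $J$. Translating that copy by $t>0$ translates $h_v^\pm$ by $t$, and multiplies its density by at least $e^{-t}$. So $\rho_v(x+t)\ge e^{-t}\rho_v(x)$, and we take $q=0$.

Otherwise $a_v\le0$. For a set $S$ of neighbors of $v$, consider the system with $v$ deleted. Let $-y^\tau(S)\ge0$ be the least energy cost there of having exactly the neighbors in $S$ occupied. Then

$$h_v^\tau=a_v+\max_S\Big[y^\tau(S)+\sum_{k\in S}J_k\Big].$$

The same formula gives $h_v^+$ when $y^\tau$ is replaced by $y^+=\max_\tau y^\tau$. Let $S^+$ be the almost surely unique maximizing set for $h_v^+$. Define $p$ and $q$ by intersecting the event $\{h_v^-\le x<h_v^+\}$ with $\{S^+\ne\emptyset\}$ and $\{S^+=\emptyset\}$ respectively.

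Fix $S\ne\emptyset$ and $k\in S$. On $\{S^+=S\}$, increasing $J_k$ by $t$ preserves $S^+$. It increases $h_v^+$ by exactly $t$, and $h_v^-$ by at most $t$. It therefore maps the event at level $x$ into the event at level $x+t$. Summing over $S$ gives $p(x+t)\ge e^{-t}p(x)$.

On $\{S^+=\emptyset\}$ we have $h_v^+=a_v+y^+(\emptyset)\le\check h_v^+\le0$. Monotonicity in the couplings gives $\check h_v^-\le h_v^-$. Hence $q$ vanishes on $[0,\infty)$, and

$$\int\chi q\le\mathbb E\int_{\check h_v^-}^{\check h_v^+}\chi.$$

By (7), $\check h_v^\tau=a_v-\sum_k\min\{(-J_k)_+,(\check g_k^\tau)_+\}$, a sum of nonpositive terms. Pass from the minimizing to the maximizing boundary condition one term at a time. Since $\chi$ is even and nondecreasing on $(-\infty,0]$, discarding the other terms can only increase the absolute value of each increment. Thus

$$\int_{\check h_v^-}^{\check h_v^+}\chi\le\sum_k\int_{\check g_k^-}^{\check g_k^+}\chi(x)\,\mathbf 1\{0<x<-J_k\}\,dx.$$

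Averaging over $J_k$, which is independent of $\check g_k^\pm$, proves (9).

Because $p$ is integrable and $e^xp(x)$ is nondecreasing, $p$ is almost everywhere a positive mixture of the probability densities $e^{-(x-y)}\mathbf 1\{x>y\}$. The integral of $\kappa$ against such a density is at most $\frac14$ if $y\ge0$. If $y<0$ it equals $\frac12e^y(\frac12-y)\le\lambda_0$. So $\int\kappa p\le\lambda_0\int p$. Together with $\kappa\le\lambda_0+\chi$ and (9), this gives the first inequality.

The function $\kappa\chi$ is nonincreasing on $(0,\infty)$. Its integral over that half-line against the same densities is therefore largest for $y=0$, which gives the second inequality. The third follows from $\rho_v(x)\ge e^{-x}\rho_v(0)$ for $x\ge0$. ∎

Let $v$ have depth at least $n$, and let $N_n(v)$ count the $n$-step self-avoiding walks from $v$ in its system. We claim that

$$W_v\le9\lambda^nN_n(v),\qquad\lambda=0.352.\tag{10}$$

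For $n\le2$ this follows from (8), $\kappa\le\frac12$ and $W\le4$. For $n\ge3$, (8) and Lemma 3 give

$$W_v\le\lambda_0\sum_kW_k+\lambda_1\sum_{k,l}\check W_{kl}.$$

The last sum runs over self-avoiding walks $(v,k,l)$. The quantity $\check W_{kl}$ refers to the site $l$, of depth at least $n-2$, in an admissible system without $v$ and $k$. Since $\lambda_0\lambda+\lambda_1<0.1237<\lambda^2$, induction proves (10). Moreover $\mu(\mathbb Z^2)<2.68$ [14], so $\lambda^nc_n$ decays exponentially.

Now take $Q=Q_{3\ell}$, and let $O^\tau$ be the set of sites of $Q$ on the bonds occupied by the minimizers of $\mathcal H^\tau_Q$. If $v\in O^\tau$, every minimizer occupies $v$, so $h_v^\tau>0$. If $v\notin O^\tau$, emptying $v$ in a minimizer does not raise its energy, so $h_v^\tau\le0$. The probability that the membership of $v$ in $O^\tau$ depends on $\tau$ is therefore $\rho_v(0)$. For $v\in Q_{2\ell+1}$, Lemma 3 and (10) bound it by $9\lambda^{\ell-1}c_{\ell-1}$.

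Suppose that $O^\tau\cap Q_{2\ell+1}$ does not depend on $\tau$. If $H<0$, all minimizers for all $\tau$ agree on $Q_{2\ell}$. If $H=0$, they can differ there only at free sites of the graph $Q$, to which Lemma 1 applies. As $\beta\to\infty$, the finitely many Gibbs measures in $Q$ concentrate on their minimizers. Hence

$$\limsup_{\beta\to\infty}\mathbb E\pi(0)\le9(4\ell+3)^2\lambda^{\ell-1}c_{\ell-1}+(2\ell+1)^22^{-\ell}.$$

Choose $\ell$ so that the right side is less than $\varepsilon_2$. Lemma 2 then applies, with this $\ell$, for all large $\beta$. The statement on ground states follows from part (iii) of the Proposition. ∎

## References

[1] S. F. Edwards and P. W. Anderson, J. Phys. F **5**, 965 (1975).

[2] D. Sherrington and S. Kirkpatrick, Phys. Rev. Lett. **35**, 1792 (1975).

[3] F. Guerra, Commun. Math. Phys. **233**, 1 (2003); M. Talagrand, Ann. Math. **163**, 221 (2006).

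[4] J. R. L. de Almeida and D. J. Thouless, J. Phys. A **11**, 983 (1978); F. L. Toninelli, Europhys. Lett. **60**, 764 (2002); P. Lopatto, arXiv:2604.11921.

[5] J. Fröhlich and J. Z. Imbrie, Commun. Math. Phys. **96**, 145 (1984); H. von Dreifus, A. Klein and J. F. Perez, Commun. Math. Phys. **170**, 21 (1995).

[6] D. Gamarnik, D. A. Goldberg and T. Weber, Math. Oper. Res. **39**, 229 (2014).

[7] L.-P. Arguin, M. Damron, C. M. Newman and D. L. Stein, Commun. Math. Phys. **300**, 641 (2010).

[8] F. M. Russo, arXiv:cond-mat/9711013; D. Panchenko, Rev. Math. Phys. **17**, 793 (2005).

[9] S. Boettcher, arXiv:1906.10036; M. Isopi, B. Scoppola and A. Troiani, arXiv:2402.17059.

[10] V. Erba, F. Krzakala, R. Pérez and L. Zdeborová, arXiv:2303.05237.

[11] L. Albanese and A. Alessandrelli, *Boolean SK model*, arXiv:2409.08693.

[12] C. M. Newman and D. L. Stein, Phys. Rev. Lett. **72**, 2286 (1994); M. Cieplak, A. Maritan and J. R. Banavar, Phys. Rev. Lett. **72**, 2320 (1994).

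[13] H. Duminil-Copin and S. Smirnov, Ann. Math. **175**, 1653 (2012).

[14] A. Pönitz and P. Tittmann, Electron. J. Combin. **7**, R21 (2000).

[15] D. Weitz, Proc. 38th ACM STOC, 140 (2006).

[16] J. van den Berg, Commun. Math. Phys. **152**, 161 (1993); Ann. Probab. **25**, 1316 (1997).

[17] R. G. Edwards and A. D. Sokal, Phys. Rev. D **38**, 2009 (1988).

[18] H. N. Nguyen and K. Onak, Proc. 49th IEEE FOCS, 327 (2008).
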